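# ALMOST EVERYWHERE TAYLOR EXPANSIONS OF ALL ORDERS FOR THE QUANTITY OF INTEREST IN CONTROL-CONSTRAINED PROBLEMS UNDER A MEASURE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a quantity of interest evaluated at the solution of a box-constrained distributed control problem for a semilinear Poisson or heat system with Dirichlet conditions. The domain and the data are of class $C^\infty$, and the data depend on $m$ parameters. Call a parameter regular if the linearized optimality system is injective and the set where the switching function lies within $t$ of a bound has measure $O(t^\gamma)$ for some $\gamma>0$. We prove that the quantity of interest has Taylor expansions of every order at all regular parameters outside a set of Hausdorff dimension at most $m-1$. The active set may move and change its topology, and no regularity of its boundary is assumed. Outside a set of the same size, every derivative for a smoothed problem converges to the corresponding Taylor coefficient, at an almost linear rate along dyadic smoothing parameters. If all parameters are uniformly regular, piecewise polynomial surrogates achieve every algebraic rate in $L^1$. The dimension bound is sharp. If the measure condition is weakened to strict complementarity, expansions of any order above two can fail almost everywhere.

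**Key words.** sensitivity analysis, quantity of interest, control constraints, moving active sets, semialgebraic approximation

**AMS subject classifications.** 49K40, 49K20, 90C31, 41A25

## 1. Introduction

This paper concerns the dependence of an output functional, the quantity of interest, on the parameters of a PDE-constrained optimization problem with pointwise control bounds. Griesse and Vexler [12] showed by a duality argument that its gradient costs one linear solve and its Hessian $1+m$ solves, where $m$ is the number of parameters. Their second order result requires that the active set stay fixed under perturbations. As they point out, the active set of an infinite-dimensional control generally moves, and the control then need not have a second derivative in $L^2$. This leaves open how far the quantity of interest can be expanded.

We show that, at almost all parameters, a moving active set places no limit on the order of expansion. Besides smooth data and a consequence of the usual second order sufficient condition, we need only a quantitative form of strict complementarity with an arbitrarily small exponent. Parameters with these two properties are called regular (Definition 2.2). The results are as follows.

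1. At every regular parameter outside a set of Hausdorff dimension at most $m-1$, the quantity of interest has Taylor expansions of all orders (Theorem 4.5).
2. Outside a set of the same size, each coefficient is the limit of the corresponding derivative for a smoothed optimality system. Along the smoothing parameters $\tau=2^{-j}$ the error is $O(\tau^{1-\lambda})$ for every $\lambda>0$, whatever the order of the derivative (Theorem 4.6).
3. If all parameters are uniformly regular, piecewise polynomials with $M$ pieces approximate the quantity of interest, the state, and the control in $L^1$ with error $O(M^{-l})$, for every $l$ (Theorem 4.8).

For the standard tracking problem, regularity follows from an explicit condition on the target (Corollary 4.10). Two examples show the limits of the theory. In the first, the exceptional set contains a dense union of hyperplanes. In the second, the problem is uniformly convex and strictly complementary at every parameter, and yet the quantity of interest almost nowhere has an expansion of order $2+\beta$ with $\beta>0$.

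We now relate these results to earlier work. First order sensitivities of control-constrained solutions are treated in [11, 14] and, for general variational inequalities, in [5]. More recent work concerns the differentiability of the value function [8] and first derivatives of quantities of interest [3]. For ordinary differential equations, moving junction points can be handled by the implicit function theorem if they are finite in number and nontangential [15]. For a nonsmooth PDE, second order terms on level sets are computed in [6] under structural assumptions on those sets. We know of no earlier expansion of arbitrary order that does without such assumptions. Measure conditions like ours are familiar from semismooth Newton methods [17] and regularization error estimates [18].

Our proof does not differentiate the free boundary. It uses Yomdin's idea of measuring regularity by the rate of semialgebraic approximation [20]. Proposition 3.5 can be viewed as an approximate counterpart of results on parametric subanalytic integrals [7]. We also borrow a standard splitting of polynomials (see [1]), the separation of near and far fields [10], and Levi's parametrix method. The passage from fast approximation to pointwise expansions is in the spirit of the inverse theorems of Gonchar and Dolzhenko and uses Campanato's telescoping argument.

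**Problem setting.** Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded domain with $C^\infty$ boundary. We treat two cases together:

- the elliptic case $D=\Omega$, $A=-\Delta$;
- the parabolic case $D=\Omega\times(0,t_f)$, $A=\partial_t-\Delta$.

Points of $D$ are denoted by $x$. The state $u$ may be vector-valued and has zero Dirichlet and initial values. The control $q$ is scalar. For $p\in\mathbb R^m$ and $\alpha>0$ the problem is

$$
(\mathbf{OP}(p))\qquad
\begin{aligned}
&\text{minimize } \int_D L(x,u,p)\,dx+\frac12(u,Ku)+\frac\alpha2\|q-\bar q(\cdot,p)\|_{L^2}^2\\
&\text{subject to } Au=f(x,u,p)+q\,e(x,u,p),\qquad b_-(x,p)\le q\le b_+(x,p).
\end{aligned}
$$

Here $K$ is a self-adjoint integral operator, possibly zero, and $b_-<b_+$. Along a branch $(u_p,q_p)$ of solutions, the reduced quantity of interest is

$$
i(p)=\int_D\Psi(x,u_p(x),q_p(x),p)\,dx. \tag{1.1}
$$

The functions $L,f,e,\bar q,b_\pm,\Psi$ and the kernel of $K$ are $C^\infty$ in all arguments, up to the boundary of $D$.

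Section 2 states the optimality system and the hypotheses. Section 3 develops the approximation tools, and section 4 contains the main results. The two examples are given in section 5.

## 2. Optimality system

With the adjoint state $z$, the first order conditions are

$$
\begin{gathered}
Au=f+qe,\qquad A^*z=L_u+Ku+(f_u+qe_u)^\top z,\\
q=b_-+(\sigma-b_-)_+-(\sigma-b_+)_+,\qquad \sigma=\bar q-\alpha^{-1}e\cdot z .
\end{gathered}\tag{2.1}
$$

We call $\sigma$ the switching function. Let $G$ be the solution operator of $A$, and put $w=(u,z,Ku)$ and $T=\operatorname{diag}(G,G^*,K)$. After elimination of $q$, system (2.1) reads

$$
w=T\mathcal N_0(\cdot,p,w),\tag{2.2}
$$

where $\mathcal N_0$ is a smooth function of $x,p,w$, and $(\sigma-b_\pm)_+$.

**Assumption 2.1.** *$P\subset\mathbb R^m$ is a bounded open cube, and $W:\overline P\to L^\infty(D)$ is a continuous map such that $W(p)$ solves (2.2) for every $p$.*

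This assumption holds throughout, and (1.1) refers to this branch. We write $\sigma_p$ for its switching function.

**Definition 2.2** (regular parameter). *A parameter $p\in\overline P$ is regular if the following hold.*

(H1) *There are $C,\gamma>0$ such that*
$$
|\{x\in D:\min_\pm|\sigma_p(x)-b_\pm(x,p)|\le t\}|\le Ct^\gamma\qquad(0<t\le1).
$$

(H2) *With $B_p(x)=\partial_w\mathcal N_0(x,p,W(p)(x))$, which exists a.e. by* (H1), *the operator $I-TB_p$ is injective on $L^\infty(D)$.*

*Remark 2.3.* Condition (H2) follows from the hypotheses of [12]: invertibility of the linearized state equation and coercivity of the Hessian of the Lagrangian on its solutions. Indeed, an element of the kernel solves the linearization of (2.1) with $\delta q=0$ on the active set. Testing the adjoint equation with $\delta u$ and the control equation with $\delta q$ shows that the Hessian form vanishes at $(\delta u,\delta q)$. Hence $\delta u=\delta q=0$, and then $\delta z=0$.

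To define the smoothed system, fix $\varphi\in C^\infty(\mathbb R)$ with $\varphi(t)=t_+$ for $|t|\ge1$. Put $\varphi_\tau(t)=\tau\varphi(t/\tau)$ and $\varphi_0(t)=t_+$. This function is Lipschitz in $(t,\tau)$. Replacing both positive parts in (2.1) by $\varphi_\tau$ gives

$$
w=T\mathcal N_\tau(\cdot,p,w).\tag{2.3}
$$

We use two classical properties of $T$ and $T^*$; see [9, 13]. First, for some $r<\infty$ and $\beta>0$,

$$
T,T^*:L^r(D)\to C^\beta(\overline D)\quad\text{are bounded.}\tag{2.4}
$$

For the second, let $\|x\|=|x|_\infty$ in the elliptic case and $\|(x',t)\|=\max(|x'|_\infty,|t|^{1/2})$ in the parabolic case. Let $[a]$ be the order of a multi-index, with time derivatives counted twice. The kernels satisfy

$$
|\partial_x^a\partial_y^bT(x,y)|\le C_{a,b}\|x-y\|^{-n-[a]-[b]}.\tag{2.5}
$$

For $G$, the case $a=b=0$ follows from the maximum principle. The other cases follow from rescaled local estimates, up to the boundary, for the homogeneous equations in $x$ and $y$.

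A *cell* $Q$ is a ball for $\|\cdot\|$, and $Q^*$ is the concentric cell of twice the radius. Up to a null set, $Q^*$ is a disjoint union of boundedly many cells congruent to $Q$.

## 3. Compressible functions

In this section we introduce a class of functions that is stable under the operations in (2.3).

### 3.1. Definition and elementary rules

A finite set of polynomials, called *tests*, divides $\mathbb R^N$ into *sign classes*, on each of which every test has a fixed sign in $\{-,0,+\}$. An *$(S,d)$-spline* is a scalar or vector function that equals a polynomial of degree at most $d$ on each sign class of some set of at most $S$ nonzero tests of degree at most $d$. We call $S\ge1$ its size.

We need three published facts. Here $X$ is a bounded box, $\pi\ne0$ is a polynomial of degree at most $d$, and $C=C(N,d,X)$.

- (F1) $S$ tests of degree at most $d$ have at most $CS^N$ nonempty sign classes [16].
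- (F2) $|\{x\in X:|\pi(x)|\le\lambda\max_X|\pi|\}|\le C\lambda^{1/d}$ [2].
- (F3) The points of $X$ within distance $h\le1$ of $\{\pi=0\}$ form a set of measure at most $Ch$ [19].

Sizes add when splines are added, and the degree does not increase. If $s$ and $s'$ have sizes $S$ and $S'$, then $s'\circ s$ has size at most $CS^NS'$ and degree bounded in terms of the two degrees. To see this, compose the tests of $s'$ with each polynomial piece of $s$ and use (F1).

**Definition 3.1.** *A family of measurable functions on a bounded box $X$ is compressible if it is uniformly bounded and, for every $\eta>0$, there are $C,d$ with the following property. For each member $g$ and each $\varepsilon\in(0,1)$, some $(C\varepsilon^{-\eta},d)$-spline $s$ satisfies $\|g-s\|_{L^1(X)}\le\varepsilon$.*

Since $\eta$ is arbitrary, it is harmless to replace the size or the accuracy by a fixed power of it. By truncation, the splines may be taken uniformly bounded. Coordinates, bounded sets of constants, and indicators of boxes are compressible. So are finite unions and tuples of compressible families, and dummy variables may be added.

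**Lemma 3.2.** *Let $g$ range over a compressible family.*

(a) *The functions $F(g)$ form a compressible family if $F$ ranges over a bounded subset of $C^\infty$. In particular, sums and products of a fixed number of terms preserve compressibility.*

(b) *The same holds for $F=\varphi_\tau$, $0\le\tau\le1$. It also holds for $F=\tau F_0(\cdot/\tau)$, where $0<\tau\le1$ and $F_0$ ranges over a bounded subset of $C^\infty$ with supports in a fixed ball.*

(c) *If $1_Y$ is compressible and $|Y\cap\{|g|\le t\}|\le Ct^\gamma$ with common constants $C,\gamma>0$, then the functions $1_{Y\cap\{g>0\}}$ form a compressible family.*

*Proof.* Taylor polynomials of degree $k-1$ on a grid of width $c\varepsilon^{1/k}$ approximate a smooth function uniformly within $\varepsilon$ on a bounded set. They form a spline of size $O(\varepsilon^{-1/k})$. By rescaling, the functions in (b) have such approximations uniformly in $\tau$. All the functions $F$ are uniformly Lipschitz on bounded sets, so composition of splines proves (a) and (b).

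For (c), suppose $\|g-s\|_{L^1}\le\varepsilon$. The signs of $g$ and $s$ differ on a subset of $Y$ of measure at most $Ct^\gamma+\varepsilon/t$. Take $t=\sqrt\varepsilon$. ∎

Fix a smooth $\rho$ that is positive in $\Omega$, negative outside $\overline\Omega$, and equal to the signed distance near $\partial\Omega$. Part (c), applied to $\rho$, shows that $1_D$ is compressible. Functions on $D$ are always extended by zero to a fixed box.

**Lemma 3.3.** *Let $\mathcal F$ be a uniformly bounded family and let $M>0$. Suppose that for every $k$ there are a compressible family $\mathcal G_k$ and a constant $C_k\ge1$ with the following property. For $0<\mu\le1/C_k$, each member of $\mathcal F$ is within $C_k\mu^k$ in $L^1$ of a linear combination of at most $C_k\mu^{-M}$ members of $\mathcal G_k$, with coefficients bounded by $\mu^{-C_k}$. Then $\mathcal F$ is compressible.*

*Proof.* Given $\eta$, choose $k>2M/\eta$ and $\mu=c\varepsilon^{1/k}$ with $c$ small. It suffices to approximate each of the members of $\mathcal G_k$ within $c'\varepsilon^l$, where $l$ depends on $k$ but not on $\varepsilon$. Use Definition 3.1 with exponent $\eta/(2l)$. The sum of the resulting splines has size $O(\varepsilon^{-M/k-\eta/2})$. ∎

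### 3.2. Integration

**Lemma 3.4.** *For $d\ge1$ and $\eta>0$ there are $C,d'$ with the following property. For each $\lambda\in(0,1)$ there is a $(C\lambda^{-\eta},d')$-spline $\xi:\mathbb R^{d+1}\to[0,1]^d$ such that, whenever $\lambda\le|c|\le1$, every zero in $[0,1]$ of $\sum_{l=0}^d c_lt^l$ is within $\lambda$ of a component of $\xi(c)$.*

*Proof.* All splines below have degree bounded independently of $\lambda$ and size $O(\lambda^{-\eta'})$, with $\eta'>0$ at our disposal. This property survives a fixed number of compositions and a distinction of $O(\log(2/\lambda))$ cases by polynomial tests. It suffices to achieve accuracy $O(\lambda)$.

We first approximate all zeros of a monic complex polynomial whose coefficients lie in a given bounded set. We use induction on the degree $d$, the case $d=1$ being trivial. A shift of the variable, polynomial in the coefficients, gives the form $t^d+a_2t^{d-2}+\dots+a_d$. Its zeros have modulus at most $2\varrho$, where $\varrho=\max_j|a_j|^{1/j}$. If $\varrho\le\lambda$, we approximate them by zero. Otherwise we determine the dyadic size of $\varrho$ by testing the $|a_j|^2$, and rescale $t$ so that $1/2\le\varrho\le1$.

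On this compact set of coefficients the zeros are never all equal, because they sum to zero. Locally, therefore, the polynomial splits into two monic factors of lower degree whose coefficients are holomorphic functions of the $a_j$. Cover the compact set by finitely many boxes with such a splitting. Replace the coefficients of the factors by piecewise Taylor polynomials with error $O(\lambda^d)$. At a zero of an exact factor the perturbed monic factor is $O(\lambda^d)$, so it has a zero within $O(\lambda)$. Apply the induction hypothesis to the perturbed factors, and undo the scaling and the shift.

Now let $\lambda\le|c|\le1$. After a dyadic case distinction we may assume $1/2\le|c|\le1$. Near each such vector, some circle $|t|=R\in(2,3)$ is free of zeros. The monic polynomial formed from the zeros inside it has locally constant degree, and its coefficients are holomorphic in $c$. Use a finite cover, approximate these coefficients as before, and apply the monic case. Finally, take real parts, project onto $[0,1]$, and set unused components to zero. ∎

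**Proposition 3.5.** *If $g$ ranges over a compressible family on a product of boxes $Y\times X$, then the functions $y\mapsto\int_Xg(y,x)\,dx$ form a compressible family on $Y$.*

*Proof.* By iteration we may take $X=[0,1]$. Let $Y\subset\mathbb R^N$ and $\eta\le1$. Approximate $g$ within $\varepsilon$ by a bounded $(S,d)$-spline $s$ with $S\le C\varepsilon^{-\eta}$. Write its tests as $\pi_j(y,t)=\sum_lc_{jl}(y)t^l$, normalized by $\max_Y|c_j|=1$. Put $\lambda=(\varepsilon/S)^d$. By (F2), all $|c_j(y)|$ are at least $\lambda$ outside a set of measure $CS\lambda^{1/d}=C\varepsilon$.

Take $\xi$ from Lemma 3.4 with exponent $\eta/d$. The points $0$, $1$, and the components of all $\xi(c_j(y))$ divide $[0,1]$ into at most $Sd+1$ intervals. Apply the Gauss rule with $d+1$ nodes to $s(y,\cdot)$ on each interval, and call the sum $\tilde s(y)$. This function is uniformly bounded.

Suppose all $|c_j(y)|\ge\lambda$, and let $[a,b]$ be one of the intervals. No test vanishes on $(a+\lambda,b-\lambda)$, so $s(y,\cdot)$ is a single polynomial there. If $b-a$ exceeds a suitable multiple of $\lambda$, all Gauss nodes lie in this smaller interval and the polynomial is uniformly bounded on $[a,b]$. The quadrature error is then $O(\lambda)$. On shorter intervals the same bound is trivial. Hence $\|\tilde s-\int_0^1g(\cdot,t)\,dt\|_{L^1(Y)}\le C\varepsilon$.

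It remains to see that $\tilde s$ is a small spline. The division points are splines with a common set of $S_1\le CS\lambda^{-\eta/d}\le C\varepsilon^{-3\eta}$ tests. On each sign class they are polynomials. For each class, add as tests the pairwise differences of these polynomials. Also add all $\pi_j(y,t(y))$, where $t(y)$ is a Gauss node of the interval between any two of them. On a sign class of the enlarged set, the order of the division points is fixed and each $(y,t(y))$ stays in one sign class of $s$. Thus $\tilde s$ is a spline of bounded degree and size at most $CS_1^NS^3\le C\varepsilon^{-3(N+1)\eta}$. ∎

### 3.3. Solution operators

Fix a cube $P'$ containing the unit neighborhood of $\overline P$. Operators act on functions on $D\times P'$ with $p$ held fixed. A uniformly bounded family of such functions $g$ has *compressible moments* if, for each multi-index $a$, the functions

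$$
p\mapsto\int_{V\cap D}x^ag(x,p)\,dx\qquad(V\text{ any box})
$$

form a compressible family. This is trivially so if the $g$ do not depend on $p$. By Proposition 3.5, it also holds for compressible families.

**Lemma 3.6.** *Let $T$ be bounded on $L^\infty(D)$ with a kernel satisfying (2.5), and let $g$ range over a family with compressible moments. Then the functions $1_QT(1_{D\setminus Q^*}g)$, with $Q$ any cell of radius $\delta\le1$, form a compressible family.*

*Proof.* We apply Lemma 3.3. Fix $k$ and let $\mu$ be small. If $\delta\le\mu^k$, the function has $L^1$ norm $O(\mu^k)$. Otherwise, using dyadic annuli, divide $D\setminus Q^*$ among $O(\log(2/\delta))\le C_k/\mu$ disjoint cells $Q'$. Each has a radius $\delta'\ge\delta$ and distance at least $\delta'$ from $Q$.

Cut every edge of $Q$ and $Q'$ into $\lceil1/\mu\rceil$ equal parts. For each pair of resulting boxes $V,V'$, replace the kernel on $(V\cap D)\times(V'\cap D)$ by a Taylor polynomial of degree less than $(n+1)k$. Taylor's estimate applies because points of $\Omega$ can be joined within $\Omega$ by paths of length comparable to their distance. By (2.5), the error is at most $C_k\delta^{-n}\mu^{(n+1)k}\le C_k\mu^k$.

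We obtain at most $C_k\mu^{-2n-3}$ terms, each a multiple of $1_{V\cap D}(x)x^a$ times a moment of $g$. The coefficients are bounded by a power of $1/\delta$, and hence of $1/\mu$, that depends only on $k$ and $n$. ∎

**Proposition 3.7.** *The operators $T$ and $T^*$ of section 2 map compressible families on $D\times P'$ to compressible families.*

*Proof.* For $K$ this follows from Proposition 3.5. By time reversal it suffices to treat $G$.

Let $x',y'$ be the spatial parts of $x,y$ and $t$ their time difference, which is omitted in the elliptic case. Write the fundamental solution of $A$ as $\Phi(t,|x'-y'|^2)$. Away from the origin it satisfies $\Phi_t=4s\Phi_{ss}+2n\Phi_s$. Put

$$
s=|x'-y'|^2+4\rho(x')\rho(y'),\qquad \Gamma(x,y)=\Phi(t,|x'-y'|^2)-\Phi(t,s).
$$

Then $\Gamma$ vanishes for $x'\in\partial\Omega$. We have $\rho(x')+\rho(y')\le C\sqrt s$ and $|\nabla\rho|^2=1+O(\rho)$. Together with $(x'-y')\cdot\nabla\rho(x')=\rho(x')-\rho(y')+O(s)$, this gives

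$$
|\nabla_{x'}s|^2=4s+O(s^{3/2}),\qquad \Delta_{x'}s=2n+O(s^{1/2}).
$$

For fixed $y\in D$ the function $\Phi(t,s)$ is smooth in $x\in\overline D$. Hence $A_x\Gamma=\delta_y-R$, where

$$
R=-\Phi_{ss}(t,s)\,(|\nabla_{x'} s|^2-4s)-\Phi_s(t,s)\,(\Delta_{x'} s-2n).
$$

For the corresponding operators this means $G=\Gamma+GR$. Both terms of $\Gamma$, and $R$, are bounded by $C\|x-y\|^{1-\nu}$, with $\nu=n$ in the elliptic case and $\nu=n+2$ in the parabolic case. Their absolute integrals over any cell of radius $\delta$ are therefore $O(\delta)$.

We claim that $\Gamma$ and $R$ preserve compressibility. Decompose $\Phi,\Phi_s,\Phi_{ss}$ by a smooth dyadic partition of unity in $(t,s)$. The piece at scale $2^{-l}$, extended smoothly to $s<0$, is a fixed power of $2^l$ times a function as in Lemma 3.2(b). Omitting the scales below $\mu^{2k}$ changes the operators by $O(\mu^k)$ on $L^\infty$ and leaves $O(k\log(1/\mu))$ pieces. Lemma 3.2, Proposition 3.5, and Lemma 3.3 prove the claim.

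Now let $g$ range over a compressible family and $Q$ over the cells of radius $\delta\le1$. Put $g_0=g$ and $g_{j+1}=R(1_{Q^*}g_j)$. For fixed $j$ these functions form a compressible family, and $\|g_j\|_\infty\le C_j\delta^j$. Moreover,

$$
1_QGg_j=1_QG(1_{D\setminus Q^*}g_j)+1_Q\Gamma(1_{Q^*}g_j)+1_QGg_{j+1}.
$$

Use this identity for $j<k$ and apply Lemma 3.6. It follows that $1_QGg$ is within $C_k\delta^k$ of a member of a compressible family that does not depend on $Q$. Tile $D$ by $O(\delta^{-\nu})$ cells and apply Lemma 3.3. ∎

## 4. Sensitivity analysis

### 4.1. Outline of ideas

Each step of a fixed point iteration for (2.2) preserves compressibility, but it may raise the size of the splines to a power. We can therefore afford only a number of steps that is independent of the accuracy $\varepsilon$.

On a parameter ball of radius $\varepsilon^\eta$, condition (H1) makes the simplified Newton method contract by a power of $\varepsilon$. A bounded number of steps then suffices, and only $O(\varepsilon^{-m\eta})$ balls are needed.

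The main difficulty is to show that the inverse of the linearized system preserves compressibility. For this we localize in $x$. The influence of distant cells is determined by moments of the unknown. Each moment is itself a quantity of interest, and the dual approach of [12] expresses it through the known right-hand side.

### 4.2. The linearized problem

**Lemma 4.1.** *Consider a uniformly bounded family of functions $w$ on $D\times P'$, each of which solves an equation $w=T\mathcal M(x,p,w)$. Assume that*

(a) *the maps $\mathcal M$ are uniformly bounded and uniformly Lipschitz in $w$ on bounded sets;*

(b) *the functions $\mathcal M(\cdot,\cdot,g)$ form a compressible family whenever the $g$ do;*

(c) *the family $\mathcal M(\cdot,\cdot,w)$ has compressible moments.*

*Then the $w$ form a compressible family. The same holds with $T^*$ in place of $T$.*

*Proof.* We show by induction on $k$ that there is a compressible family $\mathcal G_k$ such that, for every cell $Q$ of radius $\delta\le1$, the function $1_Qw$ is uniformly within $C_k\delta^{k/r}$ of a member of $\mathcal G_k$. For $k=0$, take $\mathcal G_0=\{0\}$.

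Assume the assertion for $k$. Adding the approximations on the cells that make up $Q^*$ gives $g$, from a compressible family, with $|w-g|\le C\delta^{k/r}$ on $Q^*$. Write

$$
1_Qw=1_QT\big(1_{D\setminus Q^*}\mathcal M(w)\big)+1_QT\big(1_{Q^*}\mathcal M(g)\big)+1_QT\big(1_{Q^*}(\mathcal M(w)-\mathcal M(g))\big).
$$

The first two terms range over compressible families by Lemma 3.6 and Proposition 3.7. By (2.4), the third is bounded by $C|Q^*|^{1/r}\delta^{k/r}\le C\delta^{(k+1)/r}$. This completes the induction. Now tile $D$ by cells and apply Lemma 3.3. ∎

Let $p_0$ be regular, and write $w_0=W(p_0)$ and $B=B_{p_0}$. By (2.4), $TB$ is compact on $L^\infty$. Hence (H2) allows us to define

$$
\mathcal S=(I-TB)^{-1}T:L^r(D)\to L^\infty(D).
$$

For $\ell\in L^\infty(D)$, consider the dual problem

$$
\psi=T^*B^\top(\psi+\ell).\tag{4.1}
$$

If $v=\mathcal Sg$, then $v=T(Bv+g)$, so a solution of (4.1) satisfies $(\psi,Bv+g)=(\psi+\ell,Bv)$. Thus

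$$
(\ell,Bv)=(\psi,g).\tag{4.2}
$$

For $\ell=0$ this forces $\psi=0$. By the Fredholm alternative, $I-T^*B^\top$ is invertible on $L^\infty$ as well.

For $\kappa\in\mathbb N$, let $E_\kappa$ be the set of regular parameters for which (H1) holds with $C=\kappa$, $\gamma=1/\kappa$, and both inverses have norm at most $\kappa$. Every regular parameter belongs to some $E_\kappa$.

**Proposition 4.2.** *As $p_0$ ranges over $E_\kappa$, the functions $w_0$ and $B$ form compressible families. If also $g$ ranges over a compressible family on $D\times P'$, then so does $\mathcal Sg$.*

*Proof.* We use Lemma 4.1 three times. It applies to $w_0=T\mathcal N_0(\cdot,p_0,w_0)$, where (c) is trivial because nothing depends on the variable $p$. So the $w_0$ are compressible. The matrix $B$ is a smooth function of $x,p_0,w_0$, and the indicators of $\{\sigma_{p_0}>b_\pm\}$. It is compressible by (H1) and Lemma 3.2.

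Next let $\ell$ be $1_{V\cap D}x^a$ times a coordinate vector, with $a$ fixed and $V$ any box. The solutions $\psi$ of (4.1) are uniformly bounded and independent of $p$. By Lemma 4.1 they form a compressible family.

Finally, $v=\mathcal Sg$ is uniformly bounded and solves $v=T(Bv+g)$. By (4.2), the moments of $Bv+g$ are the functions $p\mapsto(\ell+\psi,g(\cdot,p))$. These are compressible by Proposition 3.5, so Lemma 4.1 applies once more. ∎

### 4.3. The nonlinear problem

For $p_0\in E_\kappa$, $p\in P'$, and $0\le\tau\le1$, define

$$
\Lambda(w)=\mathcal S\big(\mathcal N_\tau(\cdot,p,w)-Bw\big),\qquad w^0=w_0,\qquad w^{j+1}=\Lambda(w^j).
$$

The fixed points of $\Lambda$ are exactly the solutions of (2.3). By Lemma 3.2 and Proposition 4.2, for each fixed $j$ the iterates $w^j$, indexed by $p_0$ and $\tau$, form a compressible family on $D\times P'$.

**Lemma 4.3.** *Fix $\kappa$. There are $\varrho_0,\delta_0,\theta>0$ such that the following hold for $p_0\in E_\kappa$, $|p-p_0|\le\delta_0$, and $0\le\tau\le\delta_0$, with constants independent of $p_0$.*

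(a) *Equation (2.3) has exactly one solution $W_\tau(p)$ with $\|W_\tau(p)-w_0\|_\infty\le\varrho_0$. It is Lipschitz in $(p,\tau)$, and $W_0(p)=W(p)$ if $p\in\overline P$.*

(b) *If $|p-p_0|,\tau\le\delta\le\delta_0$, then $\|w^j-W_\tau(p)\|_\infty\le C_j\delta^{1+j\theta}$.*

(c) *For $\tau>0$ the map $W_\tau$ is $C^\infty$, and $\|\partial_p^aW_\tau\|_\infty\le C_a\tau^{1-|a|}$ for $|a|\ge1$.*

*Proof.* Suppose that $|p-p_0|$, $\tau$, $\|w-w_0\|_\infty$, and $\|\tilde w-w_0\|_\infty$ are at most $\varrho\le1$. The set where $\min_\pm|\sigma_{p_0}-b_\pm|\le C\varrho$ has measure $O(\varrho^{1/\kappa})$. Off this set, $\mathcal N_\tau$ agrees along the segment from $w$ to $\tilde w$ with the smooth function obtained from one of the choices $q=b_-,\sigma,b_+$. It is the same choice that defines $B$, so the derivative differs from $B$ by $O(\varrho)$. On the set itself we use that $\mathcal N_\tau$ is uniformly Lipschitz. Estimating in $L^r$ gives

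$$
\|\Lambda(w)-\Lambda(\tilde w)\|_\infty\le C\varrho^\theta\|w-\tilde w\|_\infty,\qquad\theta=1/(\kappa r).\tag{4.3}
$$

Choose $\varrho_0$ so that this factor is at most $1/2$. The map $\Lambda$ is Lipschitz in $(p,\tau)$ and fixes $w_0$ at $(p_0,0)$. The contraction principle and the uniform continuity of $W$ give (a) for small $\delta_0$.

In (b), the fixed point and all iterates lie within $C\delta$ of $w_0$, so (4.3) applies with $\varrho=C\delta$.

For (c), the operator $I-T\partial_w\mathcal N_\tau=(I-TB)(I-\Lambda')$ has a uniformly bounded inverse. Derivatives of $\mathcal N_\tau$ of order $l\ge1$ are $O(\tau^{1-l})$. The implicit function theorem and induction with the chain rule give the assertion. ∎

By uniqueness, $W_\tau(p)$ does not depend on the choice of $p_0$ if $\delta_0$ is small. Let $i_\tau(p)$ be the integral (1.1) formed with the state and control of $W_\tau(p)$. It is Lipschitz in $(p,\tau)$, satisfies the bounds in (c), and $i_0=i$. We write $\mathbb B(p,h)$ for balls in $\mathbb R^m$.

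**Lemma 4.4.** *Fix $\kappa,k\in\mathbb N$ and $\eta\in(0,1)$. There are $C,d,h_0$ with the following property. For $0<h\le h_0$ and $0\le\tau\le h$ there is a set $Z(h,\tau)$, covered by at most $Ch^{-(m-1)-(m+1)\eta}$ balls of radius $h$, such that each $p\in E_\kappa\setminus Z(h,\tau)$ admits a polynomial $\pi$ of degree at most $d$ with*

$$
|i_\tau-\pi|\le Ch^k\quad\text{on }\mathbb B(p,h).
$$

*Proof.* Put $\delta=h^\eta$ and $\varepsilon=h^{(m+1)k+m}$. Cover $E_\kappa$ by $O(\delta^{-m})$ balls $\mathbb B(p_0,\delta/2)$ with $p_0\in E_\kappa$. Choose $j$, independently of $h$, so that $\delta^{1+j\theta}\le\varepsilon$.

The integrals (1.1) formed with $w^j$ and its smoothed control are a compressible family by Proposition 3.5. By Lemma 4.3(b), $i_\tau$ is therefore within $C\varepsilon$ in $L^1(\mathbb B(p_0,\delta))$ of a spline of bounded degree and size $O(h^{-\eta})$.

Altogether there are $O(h^{-(m+1)\eta})$ tests. Let $Z(h,\tau)$ consist of the points of $\overline P$ within distance $h$ of a zero of one of them. By (F3), each test contributes a set that is covered by $O(h^{1-m})$ balls of radius $h$.

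Let $p\in E_\kappa\setminus Z(h,\tau)$. For small $h$, the ball $\mathbb B(p,h)$ lies in some $\mathbb B(p_0,\delta)$ and in a single sign class. Hence $\|i_\tau-\pi\|_{L^1(\mathbb B(p,h))}\le C\varepsilon$ for a polynomial $\pi$ of bounded degree. Since $\varepsilon\le h^m$, this polynomial is uniformly bounded on the ball, and $i_\tau-\pi$ has Lipschitz constant $O(1/h)$ there. Let $\omega$ be the supremum of $|i_\tau-\pi|$ on the ball. Then $|i_\tau-\pi|\ge\omega/2$ on a set of measure at least $c(\omega h)^m$. Thus $\omega^{m+1}h^m\le C\varepsilon$, which gives $\omega\le Ch^k$. ∎

### 4.4. Main results

**Theorem 4.5.** *Under Assumption 2.1, there is a set $\Sigma\subset P$ of Hausdorff dimension at most $m-1$ with the following property. For every regular $p\in P\setminus\Sigma$ there are numbers $c_a(p)$, $a\in\mathbb N_0^m$, such that for every $k$,*

$$
i(p+v)=\sum_{|a|\le k}\frac{c_a(p)}{a!}\,v^a+O(|v|^{k+1})\qquad(v\to0).\tag{4.4}
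$$

*Proof.* Fix $\kappa,k,\eta$. Let $Z_{k,\eta}$ be the set of points that lie in $Z(2^{-j},0)$ for infinitely many $j$. Summing the covering bounds over $j$ shows that

$$
\dim_HZ_{k,\eta}\le m-1+(m+1)\eta.\tag{4.5}
$$

Let $p\in P\cap E_\kappa\setminus Z_{k,\eta}$. For all large $j$ there are polynomials $\pi_j$ of degree at most $d$ with $|i-\pi_j|\le C2^{-jk}$ on $\mathbb B(p,2^{-j})$. Equivalence of norms on polynomials gives

$$
|\partial^a(\pi_{j+1}-\pi_j)(p)|\le C2^{-j(k-|a|)}.
$$

For $|a|<k$, the numbers $\partial^a\pi_j(p)$ therefore converge to a limit $c_a(p)$, with error $O(2^{-j(k-|a|)})$. For $|a|\ge k$ they are $O(j2^{j(|a|-k)})$. Choosing $j$ with $2^{-j-1}\le|v|<2^{-j}$, we obtain

$$
i(p+v)=\sum_{|a|<k}\frac{c_a(p)}{a!}v^a+O\big(|v|^k\log(1/|v|)\big).
$$

The coefficients of such an expansion are unique. Hence (4.4) holds for all orders at each point of $P\cap E_\kappa$ outside $\bigcup_kZ_{k,\eta}$. This is true for every $\eta$, so by (4.5) the points of $P\cap E_\kappa$ where it fails form a set of dimension at most $m-1$. Take the union over $\kappa$. ∎

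The next theorem shows how to obtain the coefficients from smooth problems.

**Theorem 4.6.** *Let $\tau_j=2^{-j}$. The set $\Sigma$ in Theorem 4.5 can be chosen so that, for every regular $p\in P\setminus\Sigma$, every multi-index $a$, and every $\lambda>0$,*

$$
\partial^ai_{\tau_j}(p)=c_a(p)+O(\tau_j^{1-\lambda})\qquad(j\to\infty).\tag{4.6}
$$

*Proof.* Fix $\kappa$, $k\ge1$, a rational $\lambda\in(0,1)$, and $\eta$. Put $\tau=\tau_j$ and $h=\tau^{\lambda/k}$. Apply Lemma 4.4 with an order $k'\ge k$ so large that $h^{k'}\le\tau^{k(k+2)+1}$. The points that lie in $Z(h,\tau)$ for infinitely many $j$ again satisfy the dimension bound (4.5).

Let $p\in P\cap E_\kappa$ be any other point at which (4.4) holds for all orders. For large $j$, let $\pi$ be the polynomial from Lemma 4.4. On $\mathbb B(p,h)$, the function $i_\tau-\pi$ is $O(\tau^{k(k+2)+1})$, and its derivatives of order $k+1$ are $O(\tau^{-k-1})$. Taylor's formula on the ball of radius $\varrho=\tau^{k+2}$ gives, for $|a|\le k$,

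$$
|\partial^a(i_\tau-\pi)(p)|\le C\varrho^{-|a|}\big(\tau^{k(k+2)+1}+\varrho^{k+1}\tau^{-k-1}\big)\le C\tau.
$$

Since $|i_\tau-i|\le C\tau$, the polynomial $\pi$ differs on $\mathbb B(p,h)$ by $O(\tau)$ from the Taylor polynomial of order $k'$ in (4.4). Hence

$$
|\partial^a\pi(p)-c_a(p)|\le C\tau h^{-|a|}\le C\tau^{1-\lambda}.
$$

This proves (4.6) for $|a|\le k$. As before, $\eta$ is arbitrary, so the set where it fails has dimension at most $m-1$. Take the union over $\kappa$, $k$, and $\lambda$. ∎

*Remark 4.7.* The dual approach of [12] applies to the smooth system (2.3). All derivatives of $i_\tau$ up to order $k\ge1$ require the sensitivities of $W_\tau$ up to order $k-1$ and one dual solution. These are $\binom{m+k-1}{m}$ linear problems with one operator and its adjoint. For $k=1,2$ we recover the counts $1$ and $1+m$ of [12], now without a fixed active set, at the price of the error in (4.6).

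**Theorem 4.8.** *In addition to Assumption 2.1, suppose that every $p\in\overline P$ is regular, with common constants in* (H1). *Then for every $l$ there are $C,d$ with the following property. For every $M\in\mathbb N$, some piecewise polynomial $s$ of degree at most $d$, with at most $M$ semialgebraic pieces, satisfies*

$$
\|i-s\|_{L^1(P)}\le CM^{-l}.
$$

*The same holds for $(x,p)\mapsto(u_p(x),q_p(x))$ in $L^1(D\times P)$.*

*Proof.* By (H1) and the continuity of $W$, the map $p\mapsto B_p$ is continuous into $L^r$. By (2.4), the operators $TB_p$ and $T^*B_p^\top$ depend continuously on $p$ in the operator norm on $L^\infty$. Compactness gives $\overline P=E_\kappa$ for some $\kappa$.

Divide $P$ into $O(\delta^{-m})$ cubes of diameter at most $\delta$, and use Lemma 4.3(b) with $\tau=0$ on each. By Lemma 3.3, $W$ is compressible on $D\times P$. So are the control and, by Proposition 3.5, the function $i$. By (F1), accuracy $\varepsilon$ thus requires $O(\varepsilon^{-\eta})$ pieces for every $\eta>0$. ∎

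### 4.5. Verification of the measure condition

Let the state be scalar, $e\equiv1$, and $K=0$. For $b\in\{b_-,b_+\}$ put

$$
\zeta_b=\alpha(\bar q-b),\qquad H_b(x,u,p)=L_u+f_u\zeta_b-A^*\zeta_b .
$$

Here $A$ and $A^*$ act as differential expressions. Suppose that $\partial_uH_b\ge c>0$ everywhere. Then $H_b=0$ defines a smooth function $u=\bar u_b(x,p)$, and we set

$$
F_b=A\bar u_b-f(x,\bar u_b,p)-b .
$$

These functions depend only on the data.

**Proposition 4.9.** *In this situation, suppose that neither $F_{b_-}(\cdot,p)$ nor $F_{b_+}(\cdot,p)$ has a zero of infinite order in $\overline D$. Then* (H1) *holds at $p$. If the hypothesis holds for all $p\in\overline P$, the constants can be chosen independently of $p$.*

*Proof.* Fix $b$ and put $v=z-\zeta_b=-\alpha(\sigma-b)$. Call a function $g$ *subordinate* if there are $C,\vartheta>0$ such that

$$
|\{|v|\le t,\ |g|>t^\vartheta\}|\le Ct^\vartheta\qquad(0<t\le1).
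$$

The function $v$ is subordinate. So are sums of subordinate functions, and functions bounded in modulus by a multiple of one.

Let $g$ be subordinate, and let $D_\varrho$ be the set of points of $D$ at distance more than $\varrho$ from $\partial D$. Suppose that a first partial derivative $\partial g$ is Hölder continuous on $D_\varrho$, with exponent $\beta'$ and constant $C\varrho^{-M}$. We claim that $\partial g$ is subordinate.

Cut the lines in the direction of differentiation into segments of length $\ell=c\varrho^{(M+1)/\beta'}$. If a segment contains a point of $D_{2\varrho}$ with $|\partial g|>\varrho$, then $|\partial g|\ge\varrho/2$ on the whole segment. The part of it where $|g|\le t^\vartheta$ then has length at most $4t^\vartheta/\varrho$. Therefore

$$
|\{|v|\le t,\ |\partial g|>\varrho\}|\le C\big(t^\vartheta+\varrho+t^\vartheta/(\varrho\ell)\big).
$$

Taking for $\varrho$ a small power of $t$ proves the claim.

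By (2.4), the right-hand sides in (2.1) are Hölder continuous. Interior Schauder estimates give the required bounds for the first and second space derivatives and the time derivative of $u$ and $z$. Hence $A^*v=H_b(\cdot,u,p)+f_uv$ is subordinate. It follows that $u-\bar u_b$ is subordinate, and then so is $A(u-\bar u_b)$. Since $|q-b|\le|v|/\alpha$, the function

$$
F_b=-A(u-\bar u_b)+f(\cdot,u,p)-f(\cdot,\bar u_b,p)+q-b
$$

is subordinate too.

Near each point of $\overline D$, some directional derivative of $F_b$, of order $l\ge0$, is bounded away from zero. On an interval where $|F^{(l)}|\ge c$ with $l\ge1$, one has $|\{|F|\le t\}|\le C_l(t/c)^{1/l}$; see [4]. By Fubini's theorem and compactness, $|\{|F_b|\le t\}|\le Ct^{\gamma'}$ for some $\gamma'>0$. Thus $|\{|v|\le t\}|\le Ct^\vartheta+Ct^{\vartheta\gamma'}$, which is (H1). Uniformity follows from the boundedness of $W$ and the compactness of $\overline D\times\overline P$. ∎

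**Corollary 4.10.** *Consider the minimization of $\frac12\|u-u_d(\cdot,p)\|_{L^2}^2+\frac\alpha2\|q\|_{L^2}^2$ subject to $Au=q$ and constant bounds $b_-<b_+$, with $u_d\in C^\infty$. Suppose that for each $p\in\overline P$, neither of the functions $Au_d(\cdot,p)-b_\pm$ has a zero of infinite order in $\overline D$. Then all parameters are regular, and Theorems 4.5, 4.6, and 4.8 apply.*

*Proof.* The unique optimal control is continuous in $p$ with values in $L^2$, and it is uniformly bounded. So Assumption 2.1 follows from (2.4). Here $\bar u_b=u_d$ and $F_b=Au_d-b$. Apply Proposition 4.9 and Remark 2.3. ∎

If $u_d(\cdot,p)$ is analytic near $\overline D$, the hypothesis says only that $Au_d(\cdot,p)$ is not identically equal to a bound.

## 5. Examples

In both examples the problem is elliptic and scalar, with $L=0$, $f=0$, $e=1$, $\alpha=1$, and $b_-=0$. The upper bound is a constant larger than the supremum of the switching function.

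### 5.1. Example 1

This example shows that the bound on $\dim_H\Sigma$ is sharp, and that (4.4) cannot be replaced by smoothness on an open set.

Let $\Omega\subset\mathbb R^2$ be a disc containing $[-1,1]^2$, let $P=(0,1)^m$, and let $K=0$. Choose a dense sequence $(r_j)$ in $(0,1)$ and nonzero bump functions $\chi_j\ge0$ with disjoint supports in $(-1,1)$. Take $a_j>0$ so small that

$$
g(x_1,p)=\sum_ja_j\chi_j(x_1)(p_1-r_j)
$$

is smooth and $|g|<1$ for $p\in\overline P$. Put $\bar q=g-x_2^2$ and $\Psi=q$. Then $z=0$ and $q_p=(g-x_2^2)_+$. All parameters are regular, uniformly with $\gamma=1/2$. Moreover,

$$
i(p)=\frac43\int g_+^{3/2}\,dx_1=\sum_j\tilde a_j\,(p_1-r_j)_+^{3/2},\qquad\tilde a_j>0 .
$$

Every term is convex. At $p_1=r_j$, the central second difference with step $h$ is therefore at least $\tilde a_jh^{3/2}$. So no second order expansion exists at any point of this dense union of hyperplanes.

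### 5.2. Example 2

The second example shows that (H1) cannot be weakened to the strict complementarity condition of [12], which asks only that $\{\sigma_p=b_\pm\}$ be a null set.

**Theorem 5.1.** *There is a problem $(\mathbf{OP}(p))$ on $\Omega=(0,1)$, with $P=(-1,1)$, $C^\infty$ data, and $K\neq0$, that has the following properties.*

(a) *It is linear-quadratic and uniformly convex, $p$ enters only through $\bar q$ and affinely, and the quantity of interest is linear in $q$.*

(b) *Strict complementarity holds at every $p$.*

(c) *For almost every $p$, there are no $\beta>0$ and quadratic polynomial $\pi$ with $i(p+v)=\pi(v)+O(|v|^{2+\beta})$.*

*Proof.* *Step 1: A building block.* In a bounded open interval $J$, fix disjoint closed intervals $J_1<J_2<J_3$ of lengths $3,3,6$. Choose $\chi,\psi\in C_c^\infty(J)$ with $|\chi|\le1$ such that $(\chi,\psi)$ equals $(1,1)$, $(1,-1)$, $(-1,0)$ on $J_1,J_2,J_3$, respectively. We also require that $\psi=0$ to the right of $J_3$, and that $\chi\psi$ has integral zero over the gap between $J_1$ and $J_2$.

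For an odd multiple $M$ of $\pi$, choose $h\in C^\infty(\overline J)$, flat at both endpoints, as follows.

- It maps $J_1,J_2,J_3$ onto $[-\frac32,\frac32]$, decreasingly, increasingly, and decreasingly.
- The derivatives of the three inverse maps have moduli $1+\frac12\sin My$, $1-\frac12\sin My$, and $2$.
- Elsewhere in $J$ it has no zeros, and there $|h|\ge\frac32$ on $\operatorname{supp}\chi$.

Extending the three maps by the same formulas and using fixed cutoff functions, we can arrange $\|h\|_{C^k}\le C_kM^k$.

For $|s|\le1$, the function $s\chi-h$ has exactly three zeros in $J$. Off $J_1\cup J_2\cup J_3$ it has the sign of $-h$. Since $\cos(3M/2)=0$,

$$
\int_{\{s\chi>h\}}\chi\psi=\int_{-3/2}^s\sin My\,dy=-\frac{\cos Ms}M .
$$

Also, $\int_{\{s\chi>h\}}\chi^2$ is a constant $c_0$ independent of $s$ and $M$, because the three intervals contribute $2(s+\frac32)+2(\frac32-s)$. Integrating in $s$ gives

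$$
\int_J\psi\,(s\chi-h)_+=\text{const}-\frac{\sin Ms}{M^2},\qquad\int_J\chi\,(s\chi-h)_+=\text{const}+c_0s.\tag{5.1}
$$

*Step 2: The control problem.* For $j\ge1$ let $M_j=3^{j^3}\pi$. Transplant $\chi,\psi,h$, with $M=M_j$, affinely to $(2^{-j},2^{1-j})$, and call the results $\chi_j,\psi_j,h_j$. With a small $\varepsilon>0$, put

$$
\lambda_j=\frac{2^{-j}}{|J|},\qquad\varepsilon_j=\varepsilon2^{-j^2},\qquad a_1=1,\qquad a_{j+1}=\frac{a_j\lambda_j\varepsilon_j}{M_j^2}.
$$

Define

$$
s_1=p,\qquad s_{j+1}=\sin(M_js_j),\qquad\sigma=\sum_ja_j(s_j\chi_j-h_j),\qquad q=\sigma_+ .
$$

Write $\doteq$ for equality up to a term independent of $p$. By (5.1),

$$
\varepsilon_j(\psi_j,q)\doteq-a_{j+1}s_{j+1},\qquad(\chi_j,q)\doteq c_0\lambda_ja_js_j .
$$

The symmetric kernel

$$
K_0=\sum_j\varepsilon_j\big(\chi_{j+1}\otimes\psi_j+\psi_j\otimes\chi_{j+1}+c_0\lambda_{j+1}\varepsilon_j\,\psi_j\otimes\psi_j\big)
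$$

is smooth on $[0,1]^2$, and its operator norm on $L^2$ is at most $1/2$ for small $\varepsilon$. The preceding identities give $K_0q\doteq-\sum_{j\ge2}a_js_j\chi_j$. Hence $\bar q:=\sigma+K_0q\doteq p\chi_1$. This function is smooth, because $a_j(2^jM_j)^k\to0$ for every $k$.

Let $K$ have the kernel $\partial_x^2\partial_y^2K_0$. Then $GKG=K_0$, and the reduced cost is $\frac12(q,K_0q)+\frac12\|q-\bar q\|^2$. It is uniformly convex, and $q=(\bar q-K_0q)_+$ is its constrained minimizer. The switching function $\sigma$ has only countably many zeros, which proves (b). With $\Psi=-q\sum_j\varepsilon_j\psi_j$ we have (a) and

$$
i(p)\doteq\sum_{j\ge2}a_js_j(p).\tag{5.2}
$$

*Step 3: A lower bound for the slopes.* Let $\omega(s)=\operatorname{dist}(s,\{-1,0,1\})^{-1/2}$. The points $-1,0,1$ are multiples of $\pi/M_j$. For $0<|y|<1$, each solution of $\sin M_js=y$ has distance at least $|y|/M_j$ from the nearest such multiple, and each multiple is nearest to at most one solution. Hence

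$$
\frac1{M_j\sqrt{1-y^2}}\sum_{|s|\le1,\ \sin M_js=y}\omega(s)\le\frac C{\sqrt{|y|(1-y^2)}}\le C_1\omega(y)
$$

with $C_1\ge1$. By induction, the image of Lebesgue measure under $s_j$ has density at most $C_1^j\omega$. Since $|\cos M_js_j|=(1-s_{j+1}^2)^{1/2}$, the set of $p$ with $|\cos M_js_j|<t$ has measure at most $CC_1^jt$. By the Borel–Cantelli lemma, for almost every $p$ there is $c\in(0,1)$ such that

$$
|\cos(M_js_j(p))|\ge t_j:=c(2C_1)^{-j}\qquad\text{for all }j.
$$

*Step 4: Failure of the expansion.* Fix such a $p$ and a large $j$. Put $\ell_j=5\pi/M_j$ and $\ell_l=2\ell_{l+1}/(M_lt_l)$ for $l<j$. Since $M_lt_l\ge2$ for all but finitely many $l$, every $\ell_l$ is at most $C/M_j\le t_j^2/4$. Hence $M_l\ell_l\le t_l/2$ for $l<j$. So $\sin(M_l\,\cdot)$ maps any interval of length $\ell_l$ containing $s_l(p)$ onto an interval of length at least $\ell_{l+1}$.

On $V=[p,p+\ell_1]$, the function $s_j$ therefore covers an interval of length $5\pi/M_j$. Thus $s_{j+1}$ takes the values $\pm1$ alternately at four points of $V$. Its uniform distance on $V$ from every quadratic polynomial is at least $1$.

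Let $N_l=M_1\cdots M_l$, so that $\ell_1=2^{O(j^2)}/N_j$. The chain rule gives $|s_l'''|\le CN_{l-1}^3$ by induction. On $V$, the terms of (5.2) with index at most $j$ therefore differ from a quadratic by at most

$$
C\ell_1^3\sum_{l\le j}a_lN_{l-1}^3\le C\ell_1^3a_jN_{j-1}^3=2^{O(j^2)}a_{j+1}/M_j=o(a_{j+1}).
$$

The terms with index above $j+1$ also sum to $o(a_{j+1})$. So $i$ has distance at least $a_{j+1}/2$ on $V$ from every quadratic. Finally, $a_{j+1}=2^{O(j^3)}N_j^{-2}$, while $\log N_j$ grows like $j^4$. Hence $a_{j+1}=\ell_1^{2+o(1)}$ as $j\to\infty$, which proves (c). ∎

## 6. Conclusion

For the smooth distributed control problems considered here, a fixed active set is not needed for higher order sensitivity analysis of a quantity of interest. Under (H1) and (H2), expansions of all orders exist outside a parameter set of codimension at least one, and their coefficients are limits of derivatives that the dual approach can evaluate. With strict complementarity in place of (H1), every order above two can fail almost everywhere.

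The remainder constants depend on the reference parameter, as Example 1 shows they must. Theorem 4.8 asserts the existence of surrogates and does not bound the cost of constructing them. Boundary controls, infinite-dimensional parameters, and discretization errors have not been treated.

## References

[1] D. Alekseevsky, A. Kriegl, M. Losik, and P. W. Michor, *Choosing roots of polynomials smoothly*, Israel J. Math., 105 (1998), pp. 203–233.

[2] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR-Izv., 7 (1973), pp. 345–356.

[3] J. R. Cangelosi and M. Heinkenschloss, *Sensitivity of optimal control solutions and quantities of interest with respect to component functions*, arXiv:2506.10804.

[4] A. Carbery, M. Christ, and J. Wright, *Multidimensional van der Corput and sublevel set estimates*, J. Amer. Math. Soc., 12 (1999), pp. 981–1015.

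[5] C. Christof and G. Wachsmuth, *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, arXiv:1711.02720.

[6] C. Clason, V. H. Nhu, and A. Rösch, *Numerical analysis of a nonsmooth quasilinear elliptic control problem: I. Explicit second-order optimality conditions*, arXiv:2203.16865.

[7] G. Comte, J.-M. Lion, and J.-P. Rolin, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math., 44 (2000), pp. 884–888.

[8] A. Domínguez Corella, N. Jork, and S. Volkwein, *Differentiability of the value function in control-constrained parabolic problems*, arXiv:2412.20310.

[9] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[10] L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987), pp. 325–348.

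[11] R. Griesse, *Parametric sensitivity analysis in optimal control of a reaction-diffusion system, part I: Solution differentiability*, Numer. Funct. Anal. Optim., 25 (2004), pp. 93–117.

[12] R. Griesse and B. Vexler, *Numerical sensitivity analysis for the quantity of interest in PDE-constrained optimization*, SIAM J. Sci. Comput., 29 (2007), pp. 22–48.

[13] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, AMS, Providence, RI, 1968.

[14] K. Malanowski, *Sensitivity analysis for parametric optimal control of semilinear parabolic equations*, J. Convex Anal., 9 (2002), pp. 543–561.

[15] K. Malanowski and H. Maurer, *Sensitivity analysis for parametric control problems with control-state constraints*, Comput. Optim. Appl., 5 (1996), pp. 253–283.

[16] R. Pollack and M.-F. Roy, *On the number of cells defined by a set of polynomials*, C. R. Acad. Sci. Paris Sér. I Math., 316 (1993), pp. 573–577.

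[17] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., 13 (2003), pp. 805–841.

[18] G. Wachsmuth and D. Wachsmuth, *Convergence and regularization results for optimal control problems with sparsity functional*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 858–886.

[19] R. Wongkew, *Volumes of tubular neighbourhoods of real algebraic varieties*, Pacific J. Math., 159 (1993), pp. 177–184.

[20] Y. Yomdin, *Semialgebraic complexity of functions*, J. Complexity, 21 (2005), pp. 111–148.
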